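# The Generalization Gap of Lipschitz-Constrained Training with Vector Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hard Lipschitz constraint certifies the robustness of a trained model. We determine, distribution by distribution, how such a model generalizes when its outputs are vectors. Let the inputs have dimension $d\ge5$ and a density bounded above and below, and let the labels be noisy and of dimension $m>d$. The expected generalization gap with $N$ samples is then, within constant factors, the value of a deterministic concave program. In this program an $\alpha$-Lipschitz map $f$ pays its excess loss and earns $N^{-1/d}\int\det(I-\alpha^{-2}\nabla f^{\mathsf T}\nabla f)^{1/2d}$. The upper bound holds for every $m$, controls the optimality gap, and extends to graph-based training. For the squared loss and $m>d$, it is optimal among all algorithms in a local minimax sense. As a consequence, when the Lagrange multiplier of the constraint has nondegenerate rank $k<m$, the exact rate is $N^{-2/(2d-k)}$. The proof rests on an analogue, for Lipschitz maps, of the economic cap covering of convex bodies.

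## 1 Introduction

The Lipschitz constant of a model limits the effect of any adversarial perturbation. Krishnan, Al Makdah and Pasqualetti [1] therefore describe the tradeoff between robustness and performance through the problem

$$
J^*_\sigma(\alpha)=\min_{\mathrm{lip}(f)\le\alpha}L_\sigma(f),\qquad L_\sigma(f)=\mathbb E_{(x,y)\sim\sigma}\,\ell(f(x),y). \tag{1}
$$

They solve it from data by assigning $N$ samples to the $n$ vertices of a graph and constraining the predictions along its edges. They leave open the size of the resulting optimality gap for finite $n$ and $N$, and its dependence on the Lipschitz bound, the interpolation and the graph.

Covering arguments give a gap of order $N^{-1/d}$ for every distribution. Such a bound ignores whether the constraint binds, although a tradeoff exists only when it does. We show that a binding constraint changes the exponent, and we identify the quantity that governs it.

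**Contributions.** Section 2 bounds the generalization gap from above and below by two explicit variational problems, which coincide when $m>d$. The constants are uniform over distributions, and no smoothness of the minimizer or of the data is assumed. We also prove a matching local minimax bound on the optimality gap. Section 3 bounds the optimality gap of the scheme of [1] for finite $n$ and $N$, any Lipschitz interpolation and any graph of small stretch. It then derives rates between $N^{-1/d}$ and $N^{-2/d}$, indexed by the rank of the Lagrange multiplier.

**Related work.** Worst-case bounds for Lipschitz classes go back to Dudley [2]. They are applied to classification in [3] and to vector-valued regression in [4]. Recent work on scalar Lipschitz least squares studies its worst-case risk [5] and its uniform error under misspecification [6]. Chatterjee [7] expresses the error of convex-constrained least squares through a localized Gaussian width, which must then be computed for each class.

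Two earlier results are closest in spirit. Fang and Guntuboyina [8] show that misspecification can lower the risk under polyhedral constraints, in the limit of small noise. Manole and Niles-Weed [9] obtain the rate $N^{-2/d}$ for the empirical 1-Wasserstein distance between measures with disjoint compact supports. The latter concerns scalar Lipschitz functions and uses transport duality, which is not available for vector outputs. We know of no earlier distribution-dependent rates in the vector case.

Our geometric argument is modeled on Macbeath regions [10] and on the cap coverings of Ewald, Larman and Rogers [11] and Bárány and Larman [12]. The variance identity (9) below is the one behind standard proofs of Kirszbraun's theorem [13, 14].

**Notation.** We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|_{\rm op}$ for the operator norm. The set of $\alpha$-Lipschitz maps $\mathbb X\to\mathbb R^m$ is $\mathcal F$. Membership in $\mathcal F$ means $\|\nabla f\|_{\rm op}\le\alpha$. This is what the pairwise constraints of [1] discretize, whereas the continuum analysis there uses the Hilbert–Schmidt norm. Unless stated otherwise, positive constants $c,C,w_0,N_0$ depend only on $\mathbb X,m,\alpha$ and the number $K$ below. We write $a\asymp b$ for $cb\le a\le Cb$.

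## 2 Lipschitz-constrained training and fundamental bound

Fix $K\ge1$. We assume the following throughout.

- **(A1)** The set $\mathbb X\subset\mathbb R^d$, $d\ge5$, is compact and convex with nonempty interior. The input marginal has a density with $1/K\le\mu\le K$ on $\mathbb X$.
- **(A2)** The loss $\ell(\cdot,y)\ge0$ is $1/K$-strongly convex on $\mathbb R^m$ and has a $K$-Lipschitz gradient. Also, $\mathbb E\,\ell(0,y)<\infty$ and $\mathbb E[|\nabla_1\ell(0,y)|^2\mid x]\le K$.

Problem (1) then has a unique minimizer $f^*$. We set $\xi=\nabla_1\ell(f^*(x),y)$ and call $\mathcal E(f)=L_\sigma(f)-J^*_\sigma(\alpha)$ the *optimality gap* of $f$. The lower bound also needs noise in every direction.

- **(A3)** For almost every $x$ and every unit vector $b$, we have $\mathbb E[\langle\xi,b\rangle_+\mid x]\ge1/K$.

For the squared loss, (A3) holds under Gaussian label noise. It also holds for $m+1$ classes, placed at the vertices of a simplex in $\mathbb R^m$, whose conditional probabilities are bounded below. In that case the regression function lies in a smaller simplex, and so does $f^*$, since projecting onto that simplex cannot increase the loss.

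Given i.i.d. samples $(x_j,y_j)_{j\le N}$, let $\hat f\in\mathcal F$ be any minimizer of $\hat L(f)=N^{-1}\sum_j\ell(f(x_j),y_j)$. This is the scheme of [1] on the complete graph of the inputs, followed by any $\alpha$-Lipschitz interpolation.

For an $m\times d$ matrix with $\|P\|_{\rm op}\le\alpha$, put

$$
\Gamma(P)=\det\big(I_d-\alpha^{-2}P^{\mathsf T}P\big)^{\frac1{2d}},\qquad \gamma(P)=\big\|I_m-\alpha^{-2}PP^{\mathsf T}\big\|_{\rm op}^{1/2}.
$$

Define

$$
B_\sigma(w)=\sup_{f\in\mathcal F}\Big\{w\int_{\mathbb X}\Gamma(\nabla f)\,dx-\mathcal E(f)\Big\}, \tag{2}
$$

and define $B^-_\sigma(w)$ in the same way with $\Gamma\gamma$ in place of $\Gamma$. If $m>d$, then $\gamma\equiv1$ and $B^-_\sigma=B_\sigma$.

**Theorem 2.1** ***(Generalization gap).*** *Under (A1)–(A3), for all $N\ge N_0$,*

$$
c\,B_\sigma^-(cN^{-1/d})\le J^*_\sigma(\alpha)-\mathbb E\hat L(\hat f)\le\mathbb E\big[L_\sigma(\hat f)-\hat L(\hat f)\big]\le C\,B_\sigma(N^{-1/d}).
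$$

*In particular, if $m>d$, then*

$$
\mathbb E\big[L_\sigma(\hat f)-\hat L(\hat f)\big]\asymp B_\sigma(N^{-1/d}). \tag{3}
$$

*The upper bound, and the bound $\mathbb E\,\mathcal E(\hat f)\le CB_\sigma(N^{-1/d})$, hold without (A3).*

The determinant has a simple meaning. A map with Jacobian $P$ can be bent by an amount $\varepsilon$, in an unused output direction, across the ellipsoid $\{z:\alpha^2|z|^2-|Pz|^2\le\varepsilon^2\}$. This ellipsoid holds about one sample when $\varepsilon\asymp N^{-1/d}\Gamma(P)$. Thus (2) weighs the noise that a map can fit against the loss it incurs by loosening the constraint. The difficulty is to justify this for maps that fold and bend at all scales.

Theorem 2.1 also gives the order of the bias of a tradeoff curve estimated from data. Its lower bound concerns the generalization gap, and for an individual $\sigma$ the optimality gap may be smaller. The next result shows that the bound on the optimality gap is nevertheless sharp on a family of perturbations of any given $\sigma$.

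**Theorem 2.2** ***(Fundamental lower bound).*** *Let $m>d$ and $\ell(v,y)=\frac12|v-y|^2$. For every $\sigma$ satisfying (A1)–(A2) and every $N\ge N_0$, there is a finite family $\{\sigma_\beta\}$, obtained by adding to the labels functions of $x$ bounded by $C$, with the following properties.*

1. *The average over $\beta$ of $B_{\sigma_\beta}(N^{-1/d})$ is at most $CB_\sigma(N^{-1/d})$.*
2. *For any algorithm that returns an element of $\mathcal F$ from $N$ samples, the average over $\beta$ of its expected optimality gap under $\sigma_\beta$ is at least $cB_\sigma(N^{-1/d})$.*

## 3 Graph-based training and rates under active constraints

We now turn to the scheme of [1] with fewer vertices than samples. Draw $n\le N$ vertices $X_1,\dots,X_n$ from $\mu$, independently of each other and of the data. Let $Tx$ be the vertex nearest to $x$. Take any graph on the vertices with *stretch* $1+\tau$, where $0\le\tau\le1$. This means that any two vertices are joined by a path at most $1+\tau$ times as long as their distance. Solve

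$$
\min_v\ \frac1N\sum_j\ell\big(v(Tx_j),y_j\big)\quad\text{s.t.}\quad|v(X_r)-v(X_s)|\le\frac{\alpha}{1+\tau}|X_r-X_s|\ \text{ on every edge}. \tag{4}
$$

A solution is $\alpha$-Lipschitz on the vertices. Let $\hat f_n\in\mathcal F$ be any extension of it.

Moving samples to vertices averages their labels, so here we need some regularity of $g(x)=\mathbb E[\xi\mid x]$.

- **(A4)** The density $\mu$ is $K$-Lipschitz, and $g$ has total variation at most $K$ in $\mathbb X$.

For the squared loss, this allows discontinuous regression functions such as a checkerboard.

**Theorem 3.1** ***(Optimality gap on a graph).*** *Under (A1), (A2) and (A4), for every $m$ and all $N\ge n\ge N_0$,*

$$
\mathbb E\,\mathcal E(\hat f_n)\le C\big(B_\sigma(n^{-1/d})+\tau\big).
$$

To evaluate $B_\sigma$ we use the matrix form of the Poisson equation of [1]. A *multiplier* is an integrable field $\Lambda$ of positive semidefinite $d\times d$ matrices such that

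$$
-\frac1\mu\nabla\cdot(\mu\nabla f^*\Lambda)+g=0,\qquad \Lambda\big(\alpha^2I-\nabla f^{*\mathsf T}\nabla f^*\big)=0. \tag{5}
$$

The first equation is understood weakly, with zero flux through $\partial\mathbb X$. We write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\Lambda$.

**Theorem 3.2** ***(Rates and the rank of the multiplier).*** *Under (A1)–(A2), the following hold.*

1. *Saturation: $B_\sigma(w)/w\to\int_{\mathbb X}\Gamma(\nabla f^*)\,dx$ as $w\to0$.*
2. *Upper bound: if a multiplier exists, then for $1\le k\le d$,*
$$
B_\sigma(N^{-1/d})\le C\,N^{-\frac2{2d-k}}\int_{\mathbb X}(\lambda_1\cdots\lambda_k)^{-\frac1{2d-k}}\,dx.
$$
3. *Lower bound: let $0\le k\le d$ and $k<m$. Suppose that, on a set of positive measure, at most $k$ singular values of $\nabla f^*$ equal $\alpha$. Then $B^-_\sigma(w)\ge c_\sigma w^{2d/(2d-k)}$ for $w\le1$, where $c_\sigma>0$ may depend on $\sigma$.*

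Under (A3), two conclusions follow for every $m$. First, the generalization gap has the worst-case order $N^{-1/d}$ exactly when $\|\nabla f^*\|_{\rm op}<\alpha$ on a set of positive measure. Second, say that the multiplier has *nondegenerate rank $k$* if the integral in part 2 is finite and the hypothesis of part 3 holds. The gap is then of order $N^{-2/(2d-k)}$. A gap $\eta$ thus requires about $\eta^{-(d-k/2)}$ samples, so each direction in which the constraint carries force removes half a dimension.

As an example, let $x$ be uniform on $[-\frac12,\frac12]^d$ and let $\ell(v,y)=\frac12|v-y|^2$. Let $y$ equal $(a_1x_1,\dots,a_dx_d,0)$ plus standard Gaussian noise in $\mathbb R^{d+1}$, with $a_1>\dots>a_d>0$. Then (5) holds with

$$
f_i^*=\min(a_i,\alpha)\,x_i,\qquad f^*_{d+1}=0,\qquad \Lambda=\mathrm{diag}\Big(\tfrac12(a_i/\alpha-1)_+\big(\tfrac14-x_i^2\big)\Big),
$$

which certifies that $f^*$ is optimal. Put $a_0=\infty$ and $a_{d+1}=0$. For $a_{k+1}<\alpha<a_k$, the generalization gap is of order $N^{-2/(2d-k)}$. Tightening the robustness requirement therefore moves the rate through all $d+1$ values from $N^{-1/d}$ to $N^{-2/d}$.

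## 4 Conclusion

For $m>d\ge5$, one concave program determines the generalization gap of Lipschitz-constrained training. For every $m$, it bounds the optimality gap of the graph-based scheme of [1].

Several cases remain open. For $m\le d$, our two bounds can differ, notably when all $m$ singular values of $\nabla f^*$ equal $\alpha$ almost everywhere. We do not treat $d\le4$ or track the dependence of the constants on $d$, $m$ and $\alpha$. We also prove no lower bound in $n$ or $\tau$ for Theorem 3.1.

## 5 Broader impact

These results are theoretical. They quantify how optimistic a robustness benchmark computed from finite data can be.

## References

[1] V. Krishnan, A. A. Al Makdah, F. Pasqualetti. Lipschitz bounds and provably robust training by Laplacian smoothing. *NeurIPS*, 2020.

[2] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.

[3] U. von Luxburg, O. Bousquet. Distance-based classification with Lipschitz functions. *JMLR*, 2004.

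[4] H. Zaichyk, A. Biess, A. Kontorovich, Y. Makarychev. Efficient Kirszbraun extension with applications to regression. *Math. Program.*, 2024.

[5] Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456, 2026.

[6] Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358, 2026.

[7] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.

[8] B. Fang, A. Guntuboyina. On the risk of convex-constrained least squares estimators under misspecification. arXiv:1706.04276, 2017.

[9] T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181, 2021.

[10] A. M. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math.*, 1952.

[11] G. Ewald, D. G. Larman, C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 1970.

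[12] I. Bárány, D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.

[13] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.

[14] G. J. Minty. On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. *Bull. Amer. Math. Soc.*, 1970.

[15] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA*, 1953.

[16] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

# Appendices

## A Mathematical preliminaries

We rescale the outputs so that $\alpha=1$, drop the subscript $\sigma$, and write $h=f-f^*$. Every $f\in\mathcal F$ is extended to $\mathbb R^d$ by composing it with the nearest-point projection onto $\mathbb X$.

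**Cited results.**

- *Kirszbraun [13].* A 1-Lipschitz map from a subset of a Euclidean space into $\mathbb R^m$ has a 1-Lipschitz extension to the whole space.
- *John.* Every centrally symmetric convex body in $\mathbb R^d$ lies between a concentric ellipsoid and its dilate by $\sqrt d$.
- *Minimax [15].* Consider a family of continuous concave functions on a compact convex set. If at each point some member is negative, then some finite convex combination is negative everywhere.
- *Empirical measures [16, Theorem 1].* For $d\ge5$, the empirical measure of the inputs satisfies $\mathbb E\,W_2^2(\mu_N,\mu)\le CN^{-2/d}$.
- *Efron–Stein [17, Theorem 3.1].* If $G$ is a function of independent variables and $G_r$ does not depend on the $r$-th one, then $\mathrm{Var}\,G\le\sum_r\mathbb E|G-G_r|^2$.

**The optimality gap.** Put $\mathcal E_1(f)=\mathbb E\langle\xi,h(x)\rangle$. Optimality of $f^*$ gives $\mathcal E_1\ge0$ on $\mathcal F$ and $\mathbb E\xi=0$. From (A2) and $L(f^*)\le L(0)$ we get

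$$
\mathcal E(f)\asymp\mathcal E_1(f)+\|h\|^2_{L^2(\mu)},\qquad\|f^*\|_\infty\le C,\qquad\|h\|_\infty\le C\big(1+\mathcal E(f)^{1/2}\big). \tag{6}
$$

For maps bounded by a constant, (A2) also gives $|L(f)-L(f')|\le C\|f-f'\|_{L^1}$.

The maps $P\mapsto I-P^{\mathsf T}P$ and $P\mapsto I-PP^{\mathsf T}$ are concave in the matrix order. Hence $\Gamma$ is concave, and for contractions $P,P'$ and $t\in[0,1]$,

$$
\Gamma(tP+(1-t)P')\ge\sqrt t\,\Gamma(P),\qquad\gamma(tP+(1-t)P')\ge\sqrt t\,\gamma(P). \tag{7}
$$

Testing (2) with $f^*+a^{-2}(f-f^*)$, and then with $(1-cw^2)f^*$, gives

$$
B(aw)\le a^2B(w)\quad(a\ge1),\qquad B(w)\ge cw^2\quad(w\le1). \tag{8}$$

**Slack.** Let $Q(z,\zeta)=|z|^2-|\zeta|^2$ on $\mathbb R^d\times\mathbb R^m$, and put $F(u)=(u,f(u))$. The *slack* of a pair of points is $s_f(u,u')=Q(F(u)-F(u'))\ge0$. For a compactly supported probability measure $p$, put

$$
\bar F_p=\int F\,dp,\qquad D_f(p)=\tfrac12\iint s_f\,dp\,dp.
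$$

The quantity $D_f(p)$ is concave in $f$. Expanding the quadratic form gives, for every $Z\in\mathbb R^{d+m}$,

$$
\int Q(F-Z)\,dp=D_f(p)+Q(\bar F_p-Z). \tag{9}
$$

If $\bar u_p$ is the barycenter of $p$, the choice $Z=F(\bar u_p)$ yields

$$
\int s_f(u,\bar u_p)\,dp(u)\le D_f(p). \tag{10}
$$

## B A covering theorem for Lipschitz maps

We split the domain into cells of volume about $w^d$ on which $f$ is nearly an isometry. On part of each cell, we then replace $f$ by an affine map that has slack in every direction.

**Proposition B.1** ***(Covering).*** *There are constants $c_*>0$ and $R\ge1$ with the following property. Let $f\in\mathcal F$ have $\mathrm{lip}(f)<1$, and let $w\le w_0$. Then there is a Borel partition $\{V_i\}$ of $\mathbb X$, and for each $i$ there are*

- *a point $o_i$ and a Euclidean norm $\|\cdot\|_i$, with balls $E_i(t)=\{u:\|u-o_i\|_i\le t\}$;*
- *a Borel set $S_i\subset V_i\subset E_i(1)$, where all three sets have volume $\asymp w^d$;*
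- *numbers $0<\varepsilon_i\le Cw$ and $\gamma_i\in[0,1]$, with $\gamma_i=1$ if $m>d$,*

*such that the following hold.*

**(a)** *There is a compactly supported probability measure $p_i$ with $D_f(p_i)\le C\varepsilon_i^2$. Each point of $V_i$ is the barycenter of a probability measure lying between $p_i/2$ and $2p_i$.*

**(b)** *We have $w\int_{\mathbb X}\Gamma(\nabla f)\gamma(\nabla f)\,dx\le Cw^d\sum_i\varepsilon_i\gamma_i$.*

**(c)** *There are a unit vector $b_i$ and a 1-Lipschitz affine map $A_i$ with $w\Gamma(\nabla A_i)\ge c\varepsilon_i$. For $|\beta|\le1$, the map $A_i^\beta=A_i+\beta c_*\varepsilon_i\gamma_ib_i$ satisfies*

$$
|u-u'|^2-|f(u)-A_i^\beta(u')|^2\ge c_*\varepsilon_i^2\big(\|u-o_i\|_i-R\big)\qquad(u\in\mathbb R^d,\ u'\in S_i). \tag{11}
$$

*Proof.* *(i) Regions.* For $x\in\mathbb R^d$, identity (9) gives two expressions for one functional:

$$
\Psi_x(p)=\int s_f(x,u)\,dp+\Big|\int f\,dp-f(x)\Big|^2=D_f(p)+|\bar u_p-x|^2.
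$$

The first shows that $\Psi_x$ is convex in $p$. The second shows that $\Psi_x(\delta_u)=|u-x|^2$. Let $\mathcal M(x,\varepsilon)$ be the closure of

$$
\Big\{\int\theta(u)(u-x)\,dp(u):\ \Psi_x(p)\le\varepsilon^2,\ |\theta|\le1\Big\}.
$$

This set is convex and symmetric. It contains the ball of radius $\varepsilon$ and lies in the ball of radius $\varepsilon(1-\mathrm{lip}(f)^2)^{-1/2}$. Mixing $p$ with $\delta_x$ gives

$$
\mathcal M(x,\varepsilon)\subset\mathcal M(x,a\varepsilon)\subset a^2\mathcal M(x,\varepsilon)\qquad(a\ge1). \tag{12}
$$

Its volume is therefore continuous in $\varepsilon$, and we can choose $\varepsilon_x\le Cw$ so that $\mathcal M_x=\mathcal M(x,\varepsilon_x)$ has volume $w^d$. Let $\|z\|_x^2=\langle z,M_x^{-1}z\rangle$ define the norm of the inner John ellipsoid of $\mathcal M_x$. Let $E_x(t)$ be the ball of radius $t$ about $x$ in this norm. Note that $M_x\succeq(\varepsilon_x^2/d)I$.

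*(ii) Small slack.* We claim that

$$
s_f(u_1,u_2)\le C\varepsilon^2\qquad\text{for }u_1,u_2\in x+\tfrac1{40}\mathcal M(x,\varepsilon). \tag{13}
$$

By continuity, we may take $u_j=x+z_j/40$, where $z_j$ is represented by $(p^j,\theta_j)$ and $p^j$ has barycenter $\bar u_j$. The measure

$$
p=\tfrac15\big(p^1+\delta_{2x-\bar u_1}+p^2+\delta_{2x-\bar u_2}+\delta_x\big)
$$

has barycenter $x$, and $D_f(p)=\Psi_x(p)\le\varepsilon^2$ by convexity. For $|t_1|,|t_2|\le\frac14$, define

$$
p_{t_1,t_2}=p+\tfrac15\sum_jt_j\Big(\theta_jp^j-\delta_x\int\theta_j\,dp^j\Big).
$$

This probability measure lies between $p/2$ and $3p/2$, and its barycenter is $x+(t_1z_1+t_2z_2)/5$.

Applying (10) to $p_{1/8,0}$ gives $\int s_f(u,u_1)\,dp\le C\varepsilon^2$. Hence $p'=\frac12\delta_{u_1}+\frac12p_{-1/8,1/4}$ has $D_f(p')\le C\varepsilon^2$. Its barycenter is $u_2$, so (10) for $p'$ gives (13).

*(iii) Neighboring regions.* Let $u-x$ and $z$ lie in $\frac1{80}\mathcal M(x,\varepsilon)$. By (13), $\Psi_u(\frac12\delta_{u+z}+\frac12\delta_{u-z})\le C\varepsilon^2$. Together with (12), this gives $\mathcal M(x,\varepsilon)\subset C_1\mathcal M(u,\varepsilon)$ for a constant $C_1\ge1$. Put $c_1=1/(80C_1)$. If $u\in x+c_1\mathcal M(x,\varepsilon)$, we may exchange $u$ and $x$, and we obtain $\mathcal M(u,\varepsilon)\subset C_1\mathcal M(x,\varepsilon)$ as well.

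Suppose that $E_x(c_1)$ and $E_{x'}(c_1)$ share a point $u$, and that $\varepsilon_x\le\varepsilon_{x'}$. Then

$$
\mathcal M_x\subset C_1\mathcal M(u,\varepsilon_x)\subset C_1\mathcal M(u,\varepsilon_{x'})\subset C_1^2\mathcal M_{x'}.
$$

The two John ellipsoids have comparable volumes, so the norms $\|\cdot\|_x$ and $\|\cdot\|_{x'}$ agree within a constant factor $C_2$.

*(iv) The boundary.* For $x\in\mathbb X$ and $t\le1$, we claim that $|E_x(t)\cap\mathbb X|\ge ct^dw^d$. Since $f$ was extended by projection, $\mathrm{dist}(u,\mathbb X)^2\le s_f(x,u)$. By (13) and convexity of the distance, $\mathrm{dist}(u,\mathbb X)\le Cr\varepsilon_x$ on $E_x(r)$ for $r\le1/40$.

Consider the homothety of ratio $1-C'r\varepsilon_x$ centered at a fixed interior point of $\mathbb X$. For a suitable $C'$, it maps $E_x(r)$ into $\mathbb X$, and its ratio is at least $1/2$ if $w_0$ is small. It moves points of $E_x(r)$ by at most $Cr\varepsilon_x$, so the image lies in $E_x(Cr)$. Taking $r=ct$ proves the claim.

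*(v) A free point.* In the next three steps we fix $x$ and drop it from $\varepsilon_x$, $M_x$ and $\|\cdot\|_x$. Suppose that $\Psi_x(p)\le\varepsilon^2$. In coordinates orthonormal for $\|\cdot\|$, each coordinate of $u-x$ has mean absolute value at most $\sqrt d$, by the definition of $\mathcal M_x$. For a general $p$, mixing with $\delta_x$ therefore gives

$$
\int\|u-x\|\,dp\le d^{3/2}\big(1+\Psi_x(p)/\varepsilon^2\big).
$$

By (9), $\Psi_x(p)=\max_\zeta\int Q(F-(x,\zeta))\,dp$, where $\zeta$ ranges over the convex hull of $f(\mathbb X)$. The minimax theorem thus provides a point $Z_0=(x,\zeta_0)$ with

$$
Q(F(u)-Z_0)\ge\varepsilon^2\big(d^{-3/2}\|u-x\|-1\big)\qquad\text{for all }u. \tag{14}
$$

*(vi) A free affine piece.* Let $p_0$ be the uniform density on $E_x(1/40)$. Let $\rho$ be an affine image of a fixed smooth probability density, supported in $E_x(1/40)$ and at least $cp_0$ on $E_x(1/80)$. There is a constant $c_2\le1/80$ such that $p_z=p_0-\partial_z\rho$ lies between $p_0/2$ and $2p_0$ whenever $\|z\|\le c_2$. Integration by parts gives

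$$
\bar F_z:=\bar F_{p_z}=(x+z,\ \bar f+Pz),\qquad\bar f=\int f\,p_0,\quad P=\int\nabla f\,\rho.
$$

By (13), $D_f(p_z)\le C\varepsilon^2$. We also have $Q(z,Pz)=-\frac12\iint s_f\,d(p_z-p_0)\,d(p_z-p_0)$, and hence

$$
0\preceq I-P^{\mathsf T}P\preceq C\varepsilon^2M^{-1}. \tag{15}
$$

By (9) and (14), both $Q(F(u)-\bar F_z)$ and $Q(\bar F_z-Z_0)$ are at least $-C\varepsilon^2$. Moreover,

$$
Q(\bar F_z-Z_0)+Q(\bar F_{-z}-Z_0)=2Q(z,Pz)-2|\bar f-\zeta_0|^2\le C\varepsilon^2,
$$

so $Q(\bar F_z-Z_0)\le C\varepsilon^2$. The parallelogram law now yields

$$
\begin{aligned}
Q\Big(F(u)-\frac{Z_0+\bar F_z}2\Big)&=\frac{Q(F(u)-Z_0)+Q(F(u)-\bar F_z)}2-\frac{Q(\bar F_z-Z_0)}4\\
&\ge c\varepsilon^2\|u-x\|-C\varepsilon^2.
\end{aligned}
$$

Put $\zeta_1=(\zeta_0+\bar f)/2$, $e=u-x$ and $\Delta=f(u)-\zeta_1$. We have shown that

$$
q(z):=|e-z|^2-|\Delta-Pz|^2\ge c\varepsilon^2\|e\|-C\varepsilon^2\qquad(\|z\|\le c_2/2). \tag{16}
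$$

*(vii) Perturbing the piece.* We have $q(z)=q(0)-2\langle z,e-P^{\mathsf T}\Delta\rangle+Q(z,Pz)$. Put $H=q(0)+C_3\varepsilon^2$, with $C_3$ a large constant. Then (15) and (16) give

$$
H\ge c\varepsilon^2(1+\|e\|),\qquad2|\langle z,e-P^{\mathsf T}\Delta\rangle|\le H\quad(\|z\|\le c_2/2).
$$

It follows that $q(z)\ge H/2-C_3\varepsilon^2$ for $\|z\|\le c_2/4$. It also follows that

$$
|\Delta-Pe|^2=2\langle e,e-P^{\mathsf T}\Delta\rangle-q(0)-Q(e,Pe)\le C\|e\|H+C_3\varepsilon^2\le CH^2/\varepsilon^2.
$$

Let $b$ be a unit eigenvector of $I-PP^{\mathsf T}$ with eigenvalue $\gamma(P)^2$. The singular value decomposition gives $\gamma(P)|\langle b,Pv\rangle|\le Q(v,Pv)^{1/2}\le C\varepsilon\|v\|$ for every $v$. Therefore

$$
\gamma(P)\,|\langle b,\Delta-Pz\rangle|\le CH/\varepsilon\qquad(\|z\|\le1).
$$

Let $\Theta=c_*\varepsilon^2M^{-1}$ with $c_*\le1/d$, so that $0\preceq\Theta\preceq I$. Define $A(x+z)=\zeta_1+P(I-\Theta)z$. Then $I-\nabla A^{\mathsf T}\nabla A\succeq I-(I-\Theta)^2\succeq\Theta$, and so $w\Gamma(\nabla A)\ge c\varepsilon$.

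Let $\|z\|\le c_2/4$, $z'=(I-\Theta)z$ and $t=\beta c_*\varepsilon\gamma(P)$. Then $\|z'\|\le\|z\|$, and

$$
\begin{aligned}
|e-z|^2-|\Delta-Pz'-tb|^2&\ge q(z')-2|\langle e-z',\Theta z\rangle|-2|t\langle b,\Delta-Pz'\rangle|-t^2\\
&\ge H/2-C_3\varepsilon^2-Cc_*H.
\end{aligned}
$$

For small $c_*$ and $R=C_3/c_*$, this is at least $c_*\varepsilon^2(\|e\|-R)$.

*(viii) Selection.* Fix $\varrho\le\min(c_1,c_2/4)$ with $(1+C_2)\varrho\le c_2$. Choose a maximal family of disjoint balls $E_{o_i}(\varrho)$ centered in $\mathbb X$. It is finite by (iv). By (iii), the balls $E_{o_i}(c_2)$ cover $\mathbb X$.

Put $S_i=E_{o_i}(\varrho)\cap\mathbb X$, and choose a partition with $S_i\subset V_i\subset E_{o_i}(c_2)$. Let $\varepsilon_i$, $p_i$, $A_i$, $b_i$ and $\gamma_i$ be the objects $\varepsilon$, $p_0$, $A$, $b$ and $\gamma(P)$ constructed at $o_i$. This proves (a) and (c).

For (b), use Jensen's inequality, (15), and the concavity of $\det^{1/d}$. At each center, they give

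$$
\int\Gamma(\nabla f)^2\rho\le\Gamma(P)^2\le C\varepsilon_i^2/w^2,\qquad\int\gamma(\nabla f)^2\rho\le\mathrm{tr}(I-PP^{\mathsf T})\le m\gamma_i^2.
$$

Since $\rho\ge cw^{-d}$ on $V_i$, the Cauchy–Schwarz inequality completes the proof. ∎

A fixed share of the affine pieces can be used simultaneously.

**Proposition B.2** ***(Gluing).*** *In Proposition B.1, put $\Sigma=w^d\sum_i\varepsilon_i$. There are an index set $\mathcal I$ and Borel sets $S_i'\subset S_i$ with $\sum_{i\in\mathcal I}\varepsilon_i|S_i'|\ge c\Sigma$ and the following property. For every $\beta\in[-1,1]^{\mathcal I}$, some $f^\beta\in\mathcal F$ satisfies*

$$
f^\beta=\tfrac12\big(f+A_i^{\beta_i}\big)\ \text{ on }S_i',\qquad\|f^\beta-f\|_\infty\le Cw,\qquad\|f^\beta-f\|_{L^1}\le C\Sigma.
$$

*Proof.* *(i) Selection.* Process the indices in order of decreasing $\varepsilon_i$. Let $S_j'$ be the part of $S_j$ outside the balls $E_i(2R)$ of the indices kept so far. Keep $j$ if $|S_j'|\ge|S_j|/2$. Since the sets $S_j$ are disjoint,

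$$
\tfrac12\sum_{j\notin\mathcal I}\varepsilon_j|S_j|\le\sum_{i\in\mathcal I}\varepsilon_i|E_i(2R)|\le C\sum_{i\in\mathcal I}\varepsilon_i|S_i'|.
$$

This gives $\sum_{i\in\mathcal I}\varepsilon_i|S_i'|\ge c\Sigma$.

*(ii) Compatibility.* Define $v=\frac12(f+A_i^{\beta_i})$ on $S_i'$. It is 1-Lipschitz on each of these sets. Let $u\in S_i'$ and $u'\in S_j'$, where $i$ was kept before $j$. The difference $v(u)-v(u')$ is the average of $A_i^{\beta_i}(u)-f(u')$ and $f(u)-A_j^{\beta_j}(u')$. Since $u'\notin E_i(2R)$, inequality (11) gives

$$
|u-u'|^2-|v(u)-v(u')|^2\ge\tfrac12c_*R(\varepsilon_i^2-\varepsilon_j^2)\ge0.
$$

*(iii) Extension.* Put $\omega=\sqrt{c_*R}\,\max_{i\in\mathcal I}\varepsilon_i\mathbf 1_{E_i(R)}$. By (11) and convexity, $|f(u)-v(u')|^2\le|u-u'|^2+\omega(u)^2$ for every $u$ and every $u'$ in the domain of $v$. The assignments $(u',0)\mapsto v(u')$ and $(u,\omega(u))\mapsto f(u)$ therefore define a 1-Lipschitz map on a subset of $\mathbb R^{d+1}$.

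Extend this map, and let $f^\beta$ be its restriction to $\mathbb X\times\{0\}$. Then $|f^\beta-f|\le\omega\le Cw$ and $\int\omega\le C\Sigma$. ∎

## C A uniform bound for sampling noise

For $w\le w_0$, a *weighted partition at scale $w$* is a Borel partition $\{V_i\}$ of $\mathbb X$, together with numbers $\varepsilon_i>0$. We require $|V_i|\asymp w^d$ with the constants of Proposition B.1. We write $\mathrm{osc}_Vh$ for the diameter of $h(V)$. The first step makes the partition independent of $f$.

**Lemma C.1.** *There is a finitely supported distribution on weighted partitions at scale $w$ such that, for every $f\in\mathcal F$,*

$$
\mathrm{avg}\ w^d\sum_i\Big(\varepsilon_i+\frac{(\mathrm{osc}_{V_i}h)^2}{\varepsilon_i}\Big)\le C\big(B(w)+\mathcal E(f)\big). \tag{17}
$$

*Proof.* *(i) One map.* Let $f\in\mathcal F$ have $\mathrm{lip}(f)<1$ and $\|f\|_\infty\le C$. Take $f^0$ from Proposition B.2, and put $f_t=f+t(f^0-f)$. Gradients of Lipschitz maps agree almost everywhere on a set where the maps agree. Hence (7) and Proposition B.1(c) give $w\int\Gamma(\nabla f_t)\ge c\sqrt t\,\Sigma$. We also have $\mathcal E(f_t)\le\mathcal E(f)+Ct\Sigma$. Testing (2) with $f_t$, for a small constant $t$, yields

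$$
\Sigma\le C\big(B(w)+\mathcal E(f)\big). \tag{18}
$$

*(ii) All maps.* The set $\mathcal F_0=\{v\in\mathcal F:\int(v-f^*)\,d\mu=0\}$ is convex and compact in the uniform norm. Given $v\in\mathcal F_0$, apply (i) to $\theta v$, where $\theta<1$ is so close to 1 that $\mathcal E(\theta v)\le\mathcal E(v)+B(w)$. Since $D_v\le D_{\theta v}$, we obtain $(V_i,\varepsilon_i,p_i)$ with the barycenter property of Proposition B.1(a) and with

$$
w^d\sum_i\big(\varepsilon_i+D_v(p_i)/\varepsilon_i\big)-C\big(B(w)+\mathcal E(v)\big)<0.
$$

For fixed $(V_i,\varepsilon_i,p_i)$, the left side is continuous and concave in $v$. By the minimax theorem, a finite average of such functions is negative on all of $\mathcal F_0$.

*(iii) Oscillation.* Given $f\in\mathcal F$, take $v=f^*+\frac12(h-\int h\,d\mu)\in\mathcal F_0$. By (6) and $\mathbb E\xi=0$, we have $\mathcal E(v)\le C\mathcal E(f)$. The parallelogram law gives $|h(u)-h(u')|^2\le4s_v(u,u')$. For $u\in V_i$, the barycenter property and (10) then give

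$$
\Big|h(u)-\int h\,dp_i\Big|^2\le4\int s_v(u,u')\,dp_i(u')\le32D_v(p_i).
$$

Together with (ii), this proves (17). ∎

For an $\mathbb R^m$-valued measure $\nu$ on $\mathbb X$, write $|\nu|$ for its variation. Write $\nu(\phi)=\int\phi\,d\nu$ for scalar $\phi$, and $\nu(h)=\int\langle h,d\nu\rangle$ for vector $h$.

**Proposition C.2** ***(Noise bound).*** *Let $w\le w_0$. Suppose that a random measure $\nu$ satisfies*

$$
\mathbb E|\nu(\phi)|^2\le w^d\|\phi\|_{L^2}^2,\qquad\mathbb E\big(|\nu|(V)\big)^2\le|V|^2+w^d|V| \tag{19}
$$

*for all bounded Borel functions $\phi$ and all Borel sets $V$. Then, for $0<\kappa\le1$,*

$$
\mathbb E\sup_{f\in\mathcal F}\big\{|\nu(h)|-\kappa\mathcal E(f)\big\}\le CB(w)/\kappa.
$$

*Proof.* Let $w_j=2^jw$ for $0\le j\le J$, where $J$ is maximal with $w_J\le w_0$. Fix a weighted partition $(V_{ji},\varepsilon_{ji})_i$ at each scale $w_j$. Let $\Pi_j$ denote averaging over its cells with respect to Lebesgue measure. Put $\nu_0=\nu$ and $\nu_{j+1}(\phi)=\nu_j(\Pi_j\phi)$. Telescoping gives

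$$
|\nu(h)|\le\sum_{j=0}^J\sum_i|\nu_j|(V_{ji})\,\mathrm{osc}_{V_{ji}}h+|\nu_{J+1}|(\mathbb X)\,\|h\|_\infty. \tag{20}
$$

Each $\Pi_j$ is an $L^2$ contraction, so each $\nu_j$ inherits the first bound in (19). The density of $\nu_{j+1}$ on $V_{ji}$ is $\nu_j(\mathbf 1_{V_{ji}})/|V_{ji}|$, whose second moment is at most $C2^{-jd}$. Using the second bound in (19) for $j=0$, we obtain

$$
\mathbb E\big(|\nu_j|(V_{ji})\big)^2\le C2^{-jd}w_j^{2d},\qquad\mathbb E\big(|\nu_{J+1}|(\mathbb X)\big)^2\le Cw^d.
$$

Let $t_j=c\kappa2^{-jd/2}$. Each summand in (20) is at most

$$
t_jw_j^d\,\frac{(\mathrm{osc}_{V_{ji}}h)^2}{\varepsilon_{ji}}+\frac{\varepsilon_{ji}\big(|\nu_j|(V_{ji})\big)^2}{t_jw_j^d}.
$$

Now average over the partitions, drawn from Lemma C.1 independently of $\nu$. The first terms sum to at most $\frac\kappa2\mathcal E(f)+C\sum_jt_jB(w_j)$. The second terms do not involve $f$. By (17) at $f=f^*$, their expected sum is at most $C\sum_j2^{-jd}B(w_j)/t_j$. By (8), each of these two series is at most

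$$
C\kappa^{-1}B(w)\sum_{j\ge0}2^{-j(d/2-2)},
$$

and this sum converges because $d\ge5$.

By (6), the last term of (20) is at most $\frac\kappa2\mathcal E(f)$ plus a variable that does not involve $f$ and has mean at most $C(w^{d/2}+w^d/\kappa)$. This mean is at most $CB(w)/\kappa$ by (8). ∎

## D Proof of Theorem 2.1 (Generalization gap)

Let $w=N^{-1/d}$.

*(i) Upper bound.* The measure $\nu=N^{-1}\sum_j\xi_j\delta_{x_j}-g\mu$ satisfies (19) up to a constant factor. Since $h$ is 2-Lipschitz, $\|h\|_{L^2(\mu)}\le\|h\|_{L^2(\mu_N)}+2W_2(\mu_N,\mu)$. Strong convexity and (6) give, for every $f\in\mathcal F$,

$$
\begin{aligned}
\hat L(f)-\hat L(f^*)&\ge\mathcal E_1(f)+\nu(h)+c\|h\|^2_{L^2(\mu_N)}\\
&\ge2c'\mathcal E(f)-|\nu(h)|-CW_2^2(\mu_N,\mu).
\end{aligned} \tag{21}
$$

Evaluate this at $\hat f$. Proposition C.2, the bound on $\mathbb E\,W_2^2$, and (8) yield

$$
c'\,\mathbb E\,\mathcal E(\hat f)+\big(J^*-\mathbb E\hat L(\hat f)\big)\le CB(w).
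$$

Both $\mathbb E\,\mathcal E(\hat f)$ and $J^*-\mathbb E\hat L(\hat f)$ are nonnegative, and their sum is the expected generalization gap.

*(ii) Moving isolated samples.* Let $\mathrm{lip}(f)<1$ and $\|f-f^*\|_\infty\le1/(2K^2)$. Then (A3) holds for $\nabla_1\ell(f(x),y)$ with $1/(2K)$ in place of $1/K$. Apply Proposition B.1 to $f$. Call $x_j$ *isolated in $S_i$* if it lies in $S_i$ and no other input lies in $E_i(R)$. For $N\ge N_0$, this event has probability at least $cw^d(1-C/N)^{N-1}\ge cw^d$.

If $x_j$ is isolated in $S_i$, consider the values at $x_j$ that satisfy the Lipschitz constraints against $f$ at all other inputs. They form a convex set, which contains $f(x_j)$ and, by (11), both points $A_i^{\pm1}(x_j)$. It therefore contains a point $f(x_j)+a_j$ with $|a_j|=c_*\varepsilon_i\gamma_i$, where $a_j$ depends only on the inputs. Put $a_j=0$ for the samples that are not isolated.

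Let $a_j'=a_j$ if $\langle\nabla_1\ell(f(x_j),y_j),a_j\rangle<0$, and $a_j'=0$ otherwise. The values $f(x_j)+a_j'/2$ are jointly feasible. Indeed, each pair of them is the average of two feasible pairs in which only one value has moved.

Given the inputs, the expected loss at $x_j$ falls by at least $|a_j|/(4K)-K|a_j|^2/8\ge c|a_j|$. By Proposition B.1(b),

$$
J^*-\mathbb E\hat L(\hat f)\ge cw\int_{\mathbb X}\Gamma(\nabla f)\gamma(\nabla f)\,dx-\mathcal E(f). \tag{22}
$$

*(iii) Lower bound.* In the supremum defining $B^-(cw)$, we may assume that $\mathcal E(f)\le C$. We may also assume that $\mathrm{lip}(f)<1$, since multiplying $f$ by a number just below 1 does not decrease $\Gamma\gamma$. By (6), inequality (22) applies to $f^*+t(f-f^*)$ for a small constant $t$. Then (7) and convexity of $\mathcal E$ give $J^*-\mathbb E\hat L(\hat f)\ge tB^-(cw)$. For $m>d$, relation (3) now follows from (8). ∎

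## E Proof of Theorem 2.2 (Fundamental lower bound)

*(i) The family.* Let $w=\eta N^{-1/d}$, where $\eta\le1$ is chosen last and no constant below depends on it. Take $f$ with $\mathrm{lip}(f)<1$ and $w\int\Gamma(\nabla f)-\mathcal E(f)\ge B(w)/2$. Apply Propositions B.1 and B.2. Since $m>d$, Proposition B.1(b) gives $\Sigma\ge c(B(w)+\mathcal E(f))$. Hence $\mathcal E(f^\beta)\le C\Sigma$ for every $\beta$.

Let $\beta\in\{\pm1\}^{\mathcal I}$ be uniformly random, and put $\psi_\beta=a\sum_{i\in\mathcal I}\beta_ib_i\mathbf 1_{S_i'}$ for a constant $a$. Let $\sigma_\beta$ be the law of $(x,y+\psi_\beta(x))$, and let $\nu_\beta=\psi_\beta\mu$. For every $v\in\mathcal F$,

$$
L_{\sigma_\beta}(v)-L_{\sigma_\beta}(f^*)=\mathcal E(v)-\nu_\beta(v-f^*). \tag{23}
$$

We have $\mathbb E\,\nu_\beta(f^\beta-f^*)=\frac12ac_*\sum_{i\in\mathcal I}\varepsilon_i\mu(S_i')\ge ca\Sigma$. Taking $v=f^\beta$ and fixing $a$ large gives

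$$
\mathbb E\big[L_{\sigma_\beta}(f^*)-J^*_{\sigma_\beta}\big]\ge cB(w). \tag{24}
$$

*(ii) What an algorithm can gain.* Let $\hat v$ be the output of the algorithm. We may assume that its expected loss is finite. Let $\nu'$ be the restriction of $\nu_\beta$ to those sets $S_i'$ that contain an input. Given the data, the remaining signs are still uniform. Hence $\mathbb E\,\nu_\beta(\hat v-f^*)=\mathbb E\,\nu'(\hat v-f^*)$.

Each $S_i'$ contains an input with probability at most $C\eta^d$, and the inputs are independent of $\beta$. Therefore

$$
\mathbb E|\nu'(\phi)|^2\le C\eta^dw^d\|\phi\|_{L^2}^2,\qquad\mathbb E\big(|\nu'|(V)\big)^2\le C\eta^d|V|^2.
$$

Apply Proposition C.2 to $c\eta^{-d/2}\nu'$. For small $\eta$, it gives

$$
\mathbb E\big[L_{\sigma_\beta}(\hat v)-L_{\sigma_\beta}(f^*)\big]\ge-C\eta^{d/2}B(w).
$$

Add (24) and fix $\eta$ small. Since $B(w)\ge\eta^2B(N^{-1/d})$, part 2 follows.

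*(iii) Comparable difficulty.* Put $Y_\beta=\sup_{v\in\mathcal F}\{|\nu_\beta(v-f^*)|-\frac12\mathcal E(v)\}$. The measure $\nu_\beta$ satisfies (19) up to a constant factor, so $\mathbb EY_\beta\le CB(w)$. By (23), $L_{\sigma_\beta}(v)-J^*_{\sigma_\beta}\ge\frac12\mathcal E(v)-Y_\beta$. Thus $B_{\sigma_\beta}(N^{-1/d})\le\frac12B(2N^{-1/d})+Y_\beta$, and (8) gives part 1. ∎

## F Proof of Theorem 3.1 (Optimality gap on a graph)

Let $w=n^{-1/d}$, $\nu^0=N^{-1}\sum_j\xi_j\delta_{Tx_j}$ and $\nu=\nu^0-\mathbb E\nu^0$. Write $\mu_t(x)$ for the $\mu$-measure of the ball of radius $t$ about $x$. By (A1), $\mu_t(x)\ge ct^d$ for $x\in\mathbb X$ and $t\le\mathrm{diam}\,\mathbb X$. The density of $Tx$ at $z$ is

$$
k(x,z)=n\mu(z)\big(1-\mu_{|x-z|}(x)\big)^{n-1}\le Cne^{-cn|x-z|^d}.
$$

In particular, $\int k(x,z)\,dx\le C$ and $\mathbb E|Tx-x|^2\le Cw^2$.

*(i) Variance.* Given the vertices, the variance of $\nu^0(\phi)$ is at most $CN^{-1}\int\phi(Tx)^2dx$. The mean of this bound is at most $C\|\phi\|^2_{L^2}/N$.

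The conditional mean of $\nu^0(\phi)$ is $G=\int g(x)\phi(Tx)\,d\mu$. Let $W$ be the Voronoi cell of $X_n$. Let $T'$ and $G_n$ be defined like $T$ and $G$, but without $X_n$. Then

$$
|G-G_n|^2\le C|W|^2\phi(X_n)^2+C\int_W\int_W\phi(T'x)^2\,dx'\,dx.
$$

Given $X_n=z'$, the points $x$ and $x'$ both lie in $W$ with probability at most $e^{-cn(|x-z'|^d+|x'-z'|^d)}$. The first term therefore has mean at most $C\|\phi\|_{L^2}^2/n^2$. For the second term, sum over the vertex $z=T'x$. Its mean is at most

$$
Cn\int\phi(z)^2\,\mathbf 1_{\{|x-z'|\le|x-z|\}}\,e^{-cn(|x-z|^d+|x'-z'|^d)}\,dx'\,dz'\,dx\,dz\le C\|\phi\|_{L^2}^2/n^2.
$$

The Efron–Stein inequality now gives the first bound in (19), up to a constant. The same argument with $|\xi_j|$ in place of $\xi_j$ shows that $N^{-1}\sum_j|\xi_j|\mathbf 1_V(Tx_j)$ has mean at most $C|V|$ and variance at most $C|V|/n$. This gives the second bound.

*(ii) Bias.* Put $\tilde g=g\mu$. Exchanging $x$ and $z$ gives

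$$
(\mathbb E\nu^0)(h)-\mathcal E_1(f)=\tfrac12\iint\big\langle h(z)-h(x),\ \tilde g(x)k(x,z)-\tilde g(z)k(z,x)\big\rangle\,dx\,dz.
$$

Fix the vector $z-x$, and let $t$ be its length. By (A4), $\int|\tilde g(x)-\tilde g(z)|\,dx\le Ct$. The points $x$ within $2t$ of $\partial\mathbb X$ have measure at most $Ct$. For all other $x$, we have $|\mu_t(x)-\mu_t(z)|\le Ct^{d+1}$, and hence

$$
|k(x,z)-k(z,x)|\le Cnt(1+nt^d)e^{-cnt^d}.
$$

Since $|h(z)-h(x)|\le2t$, we conclude that, uniformly over $\mathcal F$,

$$
\big|(\mathbb E\nu^0)(h)-\mathcal E_1(f)\big|\le C\int_0^\infty nt^{d+1}(1+nt^d)e^{-cnt^d}\,dt\le Cw^2.
$$

*(iii) Conclusion.* By (A2) and Young's inequality,

$$
\ell(f(Tx),y)-\ell(f^*(Tx),y)\ge\langle\xi,h(Tx)\rangle+c|h(x)|^2-C|Tx-x|^2.
$$

Let $\hat L_n$ be the objective in (4). As in (21), for every $f\in\mathcal F$,

$$
\hat L_n(f)-\hat L_n(f^*)\ge c\,\mathcal E(f)-|\nu(h)|-Y,
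$$

where $Y$ does not depend on $f$ and $\mathbb EY\le Cw^2$. The map $f^*/(1+\tau)$ is feasible for (4), so $\mathbb E[\hat L_n(\hat f_n)-\hat L_n(f^*)]\le C\tau$. Proposition C.2 and (8) complete the proof. ∎

## G Proof of Theorem 3.2 (Rates and the rank of the multiplier)

*(i) Saturation.* Testing (2) with $f^*$ gives $B(w)\ge w\int\Gamma(\nabla f^*)$. Conversely, let $f_w$ attain $B(w)$ within $w^2$. Then $\mathcal E(f_w)\le Cw$, so $f_w\to f^*$ in $L^2$ and $\nabla f_w\to\nabla f^*$ weakly. Since $\Gamma$ is continuous and concave, its integral is weakly upper semicontinuous. Hence $\limsup_{w\to0}B(w)/w\le\int\Gamma(\nabla f^*)$.

*(ii) Upper bound.* Put $G=I-\nabla f^{\mathsf T}\nabla f$. Testing (5) with $h$ gives

$$
\mathcal E(f)\ge\mathcal E_1(f)=\int\mathrm{tr}\big[\Lambda(I-\nabla f^{*\mathsf T}\nabla f)\big]\,d\mu\ge\tfrac12\int\mathrm{tr}(\Lambda G)\,d\mu.
$$

Work in an eigenbasis of $\Lambda$. Hadamard's inequality and $0\preceq G\preceq I$ give

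$$
\det G\le\prod_{i\le k}G_{ii}\le\frac{(\mathrm{tr}\,\Lambda G)^k}{\lambda_1\cdots\lambda_k}.
$$

By Young's inequality,

$$
w\,\Gamma(\nabla f)-\tfrac12\mu\,\mathrm{tr}(\Lambda G)\le Cw^{\frac{2d}{2d-k}}(\lambda_1\cdots\lambda_k)^{-\frac1{2d-k}}.
$$

Integrating over $\mathbb X$ proves part 2.

*(iii) Lower bound.* There are $\eta>0$ and a set of positive measure on which at most $k$ singular values of $\nabla f^*$ exceed $1-\eta$. Take $f=(1-t)f^*$. Since $k<m$, we have $\Gamma(\nabla f)\gamma(\nabla f)\ge c_\sigma t^{k/2d}$ on this set, while $\mathcal E(f)\le Ct$. Choosing $t$ to be a small multiple of $w^{2d/(2d-k)}$ proves part 3. ∎
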